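# Exact Steering of Driftless Systems by Sequential Actions That Each Decrease the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential action control applies one constant input at a time and accepts it only if it lowers a given cost. This paper asks which states can be reached under that rule. We consider smooth, driftless, bracket-generating systems with independent control vectors, and allow brackets of any order. For almost every positive definite quadratic terminal cost (weight and target), and for any bound on the size of the actions, the target can be reached exactly, by finitely many cost-decreasing actions, from every state that admits a first such action. Near a nondegenerate target, if the derived flag has constant ranks and length $k$, the least number of short actions needed from distance $\varepsilon$ in a typical direction is of order $\varepsilon^{-k}$. The construction uses actions that overshoot the minimum of their line search. A four-state example shows that overshooting cannot be avoided in general.

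## I. Introduction

Nonholonomic vehicles have fewer inputs than states and move in the missing directions only through maneuvers. Such maneuvers can be built from sinusoids [1], from Lie bracket sequences [2], or, for particular models, from norm-preserving flows [3]. They can also be left to a model predictive controller.

These methods do not generally give step-by-step improvement of a cost chosen by the designer. A bracket maneuver lowers the cost once it is complete and may raise it on the way [4]. Predictive control can fail with quadratic costs [5], and current designs replace them by costs adapted to the bracket structure [6].

### A. Single Actions and Reachability

Sequential action control [7] keeps the given cost and asks each single constant input to reduce it. Mamakoukas, MacIver and Murphey [8], [9] select that input from the first two derivatives of the cost with respect to its duration. They state that a reducing action always exists for systems that are controllable with first-order brackets, and they leave higher-order brackets to future work.

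Their statement has exceptions. Section IV-A exhibits a segment of states of the differential drive at which no constant input lowers a quadratic cost. A controller can therefore descend into a dead end, and the existence of one good action says little about the rest of the run. This suggests the following question.

*If every action must lower the cost, where can the system still go, and how many actions does it need?*

The Chow–Rashevskii theorem does not answer it. Indeed, if the cost must be nonincreasing at every instant, the target can be unreachable from most nearby states (Section IV-C). We show that the situation changes when the cost is compared only at the two ends of each action, however short the actions are.

### B. Paper Contribution and Structure

Section II proves a monotone version of the Chow–Rashevskii theorem for driftless systems (Theorem 1). The cost must be proper, have a single critical point, and satisfy a condition that holds for almost every quadratic cost. Among states at which the first-order sensitivity is nonzero, one state can then be steered to another by cost-decreasing actions exactly when the second has lower cost. The target is reached in finitely many actions from every state that is not already a dead end.

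Section III gives matching bounds on the number of actions near a nondegenerate target, for typical directions and a derived flag of constant ranks (Theorem 2). It also finds the order of the largest sufficient-decrease parameter compatible with that number. Section IV treats three examples.

## II. Descent Reachability Based on Nonlinear Controllability

We first study actions whose two ends have equal cost. We show that they can move the state in every direction of a level set, and then perturb them into actions of strict descent.

### A. Actions and Their Cost Sensitivities

Consider
$$\dot x=h_u(x):=\sum_{i=1}^m u_ih_i(x),\qquad 2\le m<n,$$
on a connected open set $M\subset\mathbb R^n$, with terminal cost $V$. Vector fields act on functions as derivations, and $hV=(h_1V,\dots,h_mV)$.

Holding the input $u$ for a duration $\lambda$ is the *action* $a=\lambda u$. It sends $x$ to $\Phi_a x$, where $\Phi_a$ is the time-one flow of $h_a$. With zero default control, the mode insertion gradient and Hessian of [8] are
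$$\frac{d}{d\lambda}V(\Phi_{\lambda u}x)\Big|_{0}=h_uV(x),\qquad \frac{d^2}{d\lambda^2}V(\Phi_{\lambda u}x)\Big|_{0}=h_u^2V(x).$$

**Definition 1.** A *$\delta$-chain* is a finite sequence $x_i=\Phi_{a_i}x_{i-1}$, $1\le i\le K$, with all $|a_i|<\delta$. It is *descending* if $V(x_i)<V(x_{i-1})$ for every $i$. An action whose two ends have equal cost is a *chord*.

Suppose the objective has a running cost $l_1$ over a horizon $T$ and a terminal cost $l_f$. A fixed action $a$, applied at the start of the horizon, changes it by $V(\Phi_ax)-V(x)+O(\lambda)$, where $V=Tl_1+l_f$. A descending chain for this $V$ therefore lowers the objective at every step if it is executed fast enough.

**Definition 2.** A state is *singular* if $hV(x)=0$. At a nonsingular state, let
$$T(x)=\{v\in\mathbb R^m:h_vV(x)=0\}.$$
A nonsingular state is *ruled* if, for every $v\in T(x)$, the function $s\mapsto V(\Phi_{sv}x)$ is constant near $s=0$. We write $Z$ for the set of singular or ruled states, and $S_c=\{V=c\}$.

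**Assumption 1.** The $h_i$ are smooth and pointwise independent. Together with their iterated brackets they span $\mathbb R^n$ at every point.

**Assumption 2.** The cost $V:M\to[0,\bar c)$, $\bar c\le\infty$, is smooth and proper. Its only critical point is the target $x_d$, where $V=0$.

**Assumption 3.** The set $Z$ is covered by countably many smooth images of manifolds of dimension at most $n-2$.

### B. Dependence of Chords on Lie Brackets of All Orders

The next two propositions are local and use only smoothness and the bracket condition. The first rests on the fact that a chord of duration $\lambda$ leaves its level set by a distance of order $\lambda^2$. Its expansion in $\lambda$ therefore detects every transverse derivative of the dynamics. This use of short chords is borrowed from boundary determination in integral geometry [10].

**Proposition 1.** Let $N\subset S_c$ be an embedded submanifold consisting of nonsingular states, let $N_0$ be an open subset of $N$, and let $\rho>0$. Suppose that every chord with $|a|<\rho$ that starts in $N_0$ ends in $N$. If $N_0$ contains a state that is not ruled, then $\dim N=n-1$.

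*Proof.* Put $\nu=hV/|hV|^2$ and $Y(x)=h_{\nu(x)}(x)$, so that $YV=1$.

*Short chords.* Fix $x\in N_0$ and $v\in T(x)$, and let $u=v+s\nu(x)$. The function
$$G(\lambda,s)=\int_0^1h_uV(\Phi_{\tau\lambda u}x)\,d\tau$$
satisfies $\lambda G=V(\Phi_{\lambda u}x)-c$ and $G(0,s)=s$. The implicit function theorem gives inputs $u(\lambda)=v+O(\lambda)$ for which $\lambda u(\lambda)$ is a chord. These chords end in $N$. In particular, $h_v(x)\in T_xN$.

*Curvature.* Suppose that $\kappa_x(v):=h_v^2V(x)$ vanishes for all $x\in N_0$ and $v\in T(x)$. Then the vector field $(h_v(x),0)$ is tangent to the hypersurface $\{(x,v):h_vV(x)=0\}$ of $N_0\times\mathbb R^m$. Its integral curves project to arcs of constant input inside $N_0$. Every state of $N_0$ is then ruled, contrary to the hypothesis. We may therefore replace $N_0$ by a nonempty open subset on which the quadratic form $\kappa_x|_{T(x)}$ is nonzero.

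*Tangency to infinite order.* Assume $\dim N<n-1$. Near a point $p\in N_0$, choose coordinates $(z,F)$ on $S_c$ with $N=\{F=0\}$. Extend them to be constant along $Y$, and add the coordinate $t=V-c$. We claim that all $t$-derivatives of $h_iF(z,0,t)$, including that of order zero, vanish at $t=0$.

Suppose those of order less than $j$ vanish, where $j\ge0$. Then
$$h_uF(z,0,t)=t^jf_z(u)+O(|t|^{j+1}|u|),$$
with $f_z$ linear. Fix $x=(z,0,0)$. The identity $YF=0$ gives $f_z(\nu(x))=0$.

For $v\in T(x)$, follow the arc $\Phi_{su(\lambda)}x$, $0\le s\le\lambda$. Along it, $t(0)=t(\lambda)=0$ and $\ddot t=\kappa_x(v)+O(\lambda)$. Hence
$$t(s)=-\tfrac12\kappa_x(v)\,s(\lambda-s)+O(\lambda^3),$$
$$\dot F=t(s)^jf_z(v)+O(\lambda^{2j+1})+O(|F|).$$
Gronwall's inequality gives $F=O(\lambda^{2j+1})$ on the arc. Since the arc ends in $N$, integration yields
$$0=\lambda^{2j+1}\Big(-\frac{\kappa_x(v)}2\Big)^jf_z(v)\int_0^1\tau^j(1-\tau)^j\,d\tau+O(\lambda^{2j+2}).$$
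Thus $f_z(v)=0$ whenever $\kappa_x(v)\ne0$, and such $v$ are dense in $T(x)$. As $T(x)$ and $\nu(x)$ span $\mathbb R^m$, we get $f_z=0$. The claim follows by induction.

*Brackets.* Let $\mathcal I$ be the ideal of smooth functions $\varphi$ near $p$ for which $\varphi(z,0,t)$ vanishes to infinite order on $t=0$. It is preserved by $\partial_z$ and $\partial_t$, and it contains the components of $h_iF$. By the chain rule it is preserved by each $h_i$. It also contains the components of $F$. Hence the $h_i$ and all their iterated brackets annihilate $F$ at $p$, which contradicts the bracket condition. ∎

The next proof follows the maximal rank method of the orbit theorems [11], [12].

**Proposition 2.** Let $x_0\notin Z$, $c=V(x_0)$ and $\delta>0$. There is a $\delta$-chain $\mathbf a^*=(a_1^*,\dots,a_K^*)$ of chords from $x_0$ to itself at which the map
$$\Psi(a_1,\dots,a_K)=\big(V(x_1),\dots,V(x_{K-1}),\,x_K\big)\in\mathbb R^{K-1}\times\mathbb R^n$$
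is a submersion.

*Proof.* Reduce $\delta$ and choose a neighborhood $U$ of $x_0$ so that $\partial_aV(\Phi_ay)\ne0$ for $y\in U$ and $|a|<\delta$. Put $S=S_c\cap U$ and
$$\mathcal C=\{(y,a):y\in S,\ |a|<\delta,\ \Phi_ay\in S\}.$$
This is a manifold, and $(y,a)\mapsto y$ is a submersion onto $S$. So is $(y,a)\mapsto\Phi_ay$, because $(y,a)\mapsto(\Phi_ay,-a)$ is an involution of $\mathcal C$.

The kernels of the two differentials have equal dimension, so they have a common complement. Every chord in $\mathcal C$ therefore belongs to a smooth family $(y,b(y))\in\mathcal C$ for which $y\mapsto\Phi_{b(y)}y$ is a local diffeomorphism of $S$.

Let $\mathcal C_K$ be the set of $\delta$-chains of $K$ actions from $x_0$ with all $x_i\in S$. The map $\mathbf a\mapsto(V(x_1),\dots,V(x_K))$ has a block triangular differential with nonzero diagonal blocks. It is thus a submersion along $\mathcal C_K$, and $\mathcal C_K$ is a manifold.

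Let $e_K:\mathcal C_K\to S$ be the endpoint map, and let $d$ be the largest rank attained by any $e_K$. By the local diffeomorphisms above, appending a chord never lowers the rank. Retracing a chain of rank $d$ therefore gives a closed chain $\mathbf a^*\in\mathcal C_K$ of rank $d$.

By maximality, $e_K$ has constant rank $d$ near $\mathbf a^*$, and so does $e_{K+1}$ near $(\mathbf a^*,0)$. The latter maps a neighborhood of $(\mathbf a^*,0)$ onto a $d$-dimensional embedded submanifold $N$. The former maps a small neighborhood of $\mathbf a^*$ onto an open subset $N_0\ni x_0$ of $N$. If that neighborhood is small enough, all sufficiently short chords from $N_0$ end in $N$. Proposition 1 gives $d=n-1$.

At $\mathbf a^*$, the differential of $(V(x_1),\dots,V(x_K))$ is onto, and the differential of $x_K$ maps its kernel onto $T_{x_0}S$. Hence $\Psi$ is a submersion. ∎

In particular, every $x'$ near $x_0$ is the end of a $\delta$-chain from $x_0$ with equal cost increments:
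$$V(x_i)=V(x_0)+\frac iK\big(V(x')-V(x_0)\big).\tag{1}$$
This chain is descending if $V(x')<V(x_0)$. Its reversal is descending if $V(x')>V(x_0)$.

### C. Existence of Descending Chains

We first verify Assumption 3 for the usual costs.

**Proposition 3.** Under Assumption 1, Assumption 3 holds in each of the following cases.

1. $M=\mathbb R^n$ and $V=\frac12(x-x_d)^TQ(x-x_d)$, for Lebesgue almost every pair $(Q,x_d)$ with $Q\succ0$.
2. The same setting, for every $x_d$ and almost every $Q\succ0$, if the $h_i$ are analytic and every maximal trajectory of a nonzero constant input is unbounded. In this case no state is ruled, for any $Q\succ0$.
3. $V$ satisfies Assumption 2, $D^2V(x_d)\succ0$, and $M$ is replaced by a sufficiently small sublevel set.

*Proof.* 1) At fixed $x$, we can use $Q$ and $p=Q(x-x_d)$ as independent parameters. The map $p\mapsto(p\cdot h_i(x))_i$ is onto. By parametric transversality, the singular set is a submanifold of codimension $m\ge2$ for almost every $(Q,x_d)$.

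For $v$ on the unit circle $\mathbb S^1$ of the first two inputs, put $\gamma(s)=\Phi_{sv}x$. The first three derivatives of $V\circ\gamma$ at zero are
$$G=\big(p\cdot\gamma',\ \ \gamma'^TQ\gamma'+p\cdot\gamma'',\ \ 3\gamma'^TQ\gamma''+p\cdot\gamma'''\big).$$
At a zero of $G$, the vectors $\gamma'$ and $\gamma''$ are independent, since otherwise the second entry would be positive. Varying $Q$ then changes the last two entries arbitrarily, and varying $p$ changes the first.

For almost every $(Q,x_d)$, the set $\{G=0\}\subset\mathbb R^n\times\mathbb S^1$ is therefore a manifold of dimension $n-2$. Its projection contains all ruled states, because each hyperplane $T(x)$ meets $\mathbb S^1$.

2) For $x\ne x_d$, the linear map $Q\mapsto Q(x-x_d)$ on symmetric matrices is onto. This handles the singular set as before. At a ruled state, analyticity would keep $V$ constant along a whole trajectory, which would then be bounded.

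3) The matrix $(h_ih_jV(x_d))$ is positive definite. Near $x_d$, the map $hV$ is therefore a submersion and no state is ruled. ∎

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta>0$.

(a) If $x$ and $x'$ are nonsingular, a descending $\delta$-chain from $x$ to $x'$ exists if and only if $V(x')<V(x)$.

(b) For any $x\ne x_d$, a descending $\delta$-chain from $x$ to $x_d$ exists if and only if some action with $|a|<\delta$ lowers the cost at $x$.

*Proof.* Both conditions are clearly necessary. We use Krener's theorem [13]: for a bracket-generating family of vector fields and any neighborhood $W$ of a point, the set reached from that point by concatenating forward arcs inside $W$ has nonempty interior.

(a) Let $A$ be the interior of the set reached from $x$ by descending $\delta$-chains. An action that descends at a state also descends nearby, and it acts as a local diffeomorphism. Descending $\delta$-chains that start in $A$ therefore end in $A$.

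Choose a basis $u^1,\dots,u^m$ of inputs with $h_{u^i}V<0$ near $x$. Krener's theorem for these fields shows that $A$ has points arbitrarily close to $x$.

*Motion within a level.* The flow of $\nabla V/|\nabla V|^2$ identifies $M\setminus\{x_d\}$ with $S_c\times(0,\bar c)$. Each $S_c$ with $0<c<\bar c$ is therefore connected.

Apply Sard's theorem to $V$ on the manifolds of Assumption 3. For almost every $c$, the set $Z\cap S_c$ is covered by countably many smooth images of manifolds of dimension at most $n-3$. Call these levels *good*. For a good level, $S_c\setminus Z$ is dense in $S_c$, and it is path connected by general position.

Let $c\in V(A)$ be good. Then $A\cap(S_c\setminus Z)$ is nonempty and relatively open. If $y\in S_c\setminus Z$ lies in its closure, the open set $A$ contains points of cost greater than $c$ arbitrarily near $y$. Reversing (1) joins one of them to $y$ by a descending $\delta$-chain, so $y\in A$. By connectedness,
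$$S_c\setminus Z\subset A\quad\text{for every good }c\in V(A).\tag{2}$$

*Motion between levels.* Fix $c_0\in V(A)$ and let $c_*=\inf\{c:(c,c_0]\subset V(A)\}$. Since $V(A)$ contains a neighborhood of $c_0$ when $c_0>0$, we have $c_*<c_0$ in that case. Suppose $c_*>0$.

The level $S_{c_*}$ contains a nonsingular state, for otherwise all the $h_i$ and their brackets would be tangent to it. On a neighborhood $W$ of that state, one fixed action of size less than $\delta$ lowers $V$ strictly along its arc, by a total of at least some $\tau>0$. For good $c$ slightly above $c_*$, (2) shows that $A\cap W$ meets $S_c$. Hence $[c-\tau,c]\subset V(A)$, contradicting the definition of $c_*$.

Thus $c_*=0$. Letting $c_0\to V(x)$ and using (2), we find that $A$ is dense in $\{V<V(x)\}$.

*Arrival.* Apply Krener's theorem in reversed time at $x'$, again with a basis of descending inputs. It gives an open set of states, arbitrarily near $x'$, from which descending $\delta$-chains lead to $x'$. This set meets $A$.

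(b) Suppose the action $a$ lowers the cost at $x$. Apply the mean value theorem to $V(\Phi_{sa}x)$ after the last $s\in[0,1]$ at which it equals $V(x)$. It gives a nonsingular state $y=\Phi_{sa}x$ with $V(y)<V(x)$.

Likewise, a short arc of $h_1$ issuing from $x_d$ contains a nonsingular state $y'$ with $0<V(y')<V(y)$. Join $y$ to $y'$ by (a), and then follow that arc backward to $x_d$. ∎

Part (b) can be realized by a state feedback, possibly discontinuous. Assign to each state the first action of a shortest descending $\delta$-chain to the target. Every step of the closed loop then lowers both the cost and the number of remaining actions.

## III. Control Synthesis

We now count the actions near the target. In this section Assumptions 1 and 2 hold, $x_d=0$, and $D^2V(0)\succ0$. We also keep track of Armijo's sufficient decrease condition [14],
$$V(x)-V(\Phi_ax)\ge\sigma\,|h_aV(x)|.\tag{3}$$

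Define families of vector fields by
$$\mathcal F_0=\{h_1,\dots,h_m\},\qquad\mathcal F_{j+1}=\mathcal F_j\cup\{[X,X']:X,X'\in\mathcal F_j\}.$$
The spaces $D_j=\operatorname{span}\mathcal F_j$ form the *derived flag*. Its length $k\ge1$ is the least index with $D_k(0)=\mathbb R^n$. Let $d_j$ be the control distance of $\mathcal F_j$, that is, the infimum of the $L^1$ norms of controls joining two states. The length of a trajectory means the $L^1$ norm of its control.

### A. Steering at the Scale of the State Error

We use two results of Nagel, Stein and Wainger [15]. For the form of the second, see also [16]. Consider a finite smooth family whose brackets $X_I$ of length $|I|\le r$ span near $0$, where $r\ge2$ and the fields themselves have length one. The following hold uniformly for $x$ near $0$ and small $\varepsilon$.

- **(N1)** Suppose $x'$ is reached from $x$ in unit time with velocity $\sum b_I(t)X_I$, where $|b_I|\le\varepsilon^{|I|}$. Then the control distance from $x$ to $x'$ for the original family is at most $C\varepsilon$.
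- **(N2)** There is a diffeomorphism $\Theta$ from the unit ball onto a neighborhood of $x$ of diameter $O(\varepsilon)$, with $\Theta(0)=x$. The fields $\Theta^*(\varepsilon^{|I|}X_I)$ are bounded in every $C^l$ norm, and at each point some $n$ of them have determinant bounded away from zero.

The first proposition replaces a short maneuver of any complexity by a bounded number of actions with equal cost increments.

**Proposition 4.** For all $\eta,B>0$ there are $K_0,\rho,\varepsilon_0>0$ with the following property. If
$$\varepsilon<\varepsilon_0,\qquad|x|\le B\varepsilon,\qquad|hV(x)|\ge\eta\varepsilon,\qquad d_0(x,x')\le\rho\varepsilon,$$
then $x$ is joined to $x'$ by an $\varepsilon$-chain of at most $K_0$ actions that satisfies (1).

*Proof.* Otherwise there are $\varepsilon_j\to0$ and pairs $x_j,x_j'$ as above, with $d_0(x_j,x_j')\le\varepsilon_j/j$, that are joined by no such chain of at most $j$ actions. Take $\Theta_j$ from (N2) at $(x_j,\varepsilon_j)$, and set
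$$h_i^{(j)}=\Theta_j^*(\varepsilon_jh_i),\qquad V_j=\varepsilon_j^{-2}\big(V\circ\Theta_j-V(x_j)\big).$$
For each $l\ge1$, the functions
$$h^{(j)}_{i_1}\cdots h^{(j)}_{i_l}V_j=\varepsilon_j^{\,l-2}\,(h_{i_1}\cdots h_{i_l}V)\circ\Theta_j$$
are bounded. For $l=1$ this uses $hV=O(|x|)$. By (N2), the coordinate fields are combinations of the $h_i^{(j)}$ and their brackets, with coefficients bounded in every $C^l$. Since $V_j(0)=0$, the $V_j$ are bounded in every $C^l$.

Along a subsequence, the data converge smoothly on compact sets to a bracket-generating system $h^{(\infty)}$ with cost $V_\infty$. At the origin,
$$|h^{(\infty)}V_\infty|\ge\eta,\qquad(h_v^{(\infty)})^2V_\infty=h_v^2V(0)>0\quad(v\ne0).$$
The origin is thus neither singular nor ruled.

Proposition 2, with small $\delta<1$, gives a closed chain $\mathbf a^*$ of some length $K$ at which $\Psi_\infty$ is a submersion, with $\Psi_\infty(\mathbf a^*)=0$. The maps $\Psi_j$ converge to $\Psi_\infty$ in $C^1$ on a small neighborhood of $\mathbf a^*$. For large $j$, the images of that neighborhood therefore contain a fixed ball about zero.

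Pulling back a nearly shortest trajectory shows that $x_j'=\Theta_j(y_j)$ with $y_j\to0$. Hence
$$\Big(\tfrac1KV_j(y_j),\dots,\tfrac{K-1}KV_j(y_j),\ y_j\Big)$$
eventually lies in that ball. Multiplying the corresponding actions by $\varepsilon_j$ gives a chain of the excluded kind. ∎

**Proposition 5.** Consider a piecewise smooth curve near $0$ of Euclidean length at most $L$, and let $s>0$ be small, with $s^2\le L$. There is a system trajectory with the same endpoints that has length at most $CLs^{-k}$ and stays within distance $Cs$ of the curve.

*Proof.* The curve is an $\mathcal F_k$-trajectory of length $O(L)$. Cut an $\mathcal F_{j+1}$-trajectory of length at most $L'$, where $L'\ge s^2$, into at most $2L'/s^2$ pieces of length at most $s^2$. By (N1), each piece can be replaced by an $\mathcal F_j$-trajectory of length $O(s)$ with the same ends. The result has length $O(L'/s)$ and lies within $O(s)$ of the original. Repeat this for $j=k-1,\dots,0$. ∎

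The lower bound will come from a coordinate that the inputs move slowly.

**Proposition 6.** Suppose the $D_j$ have constant ranks near $0$. There is a smooth vector-valued function $w$ near $0$ with
$$w(0)=0,\qquad\ker Dw(0)=D_{k-1}(0),\qquad h_iw=O(|x|^k).$$

*Proof.* Choose lists of vector fields $X^0=(h_i),X^1,\dots,X^k$ such that $X^0,\dots,X^j$ is a frame of $D_j$. Define coordinates $y=(y^0,\dots,y^k)$ by
$$\chi(y)=\exp(y^0\!\cdot X^0)\circ\cdots\circ\exp(y^k\!\cdot X^k)(0),$$
and put $\varepsilon=|y|$. Say that a bounded vector has *class $i$* if its $X^j$-components are $O(\varepsilon^{j-i})$ for all $j>i$.

Let $W=y^l\cdot X^l$ with $l\le i$, and let $|t|\le1$. We claim that $(\exp tW)_*$ preserves class $i$. Take $X$ in the list $X^j$ and put $j'=\max(i,j)$. The field $\operatorname{ad}_W^qX$ is a section of $D_{j'+q}$ of size $O(\varepsilon^q)$. Taylor's formula
$$(\exp tW)_*X=\sum_{q<k}\frac{(-t)^q}{q!}\operatorname{ad}_W^qX+O(\varepsilon^k)$$
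then shows that $(\exp tW)_*X$ has class $j'$. In a vector of class $i$, the coefficient of $X$ is $O(\varepsilon^{j'-i})$. This proves the claim.

By variation of constants, $\partial\chi/\partial y^i$ is obtained from $\int_0^1(\exp t\,y^i\!\cdot X^i)_*X^i\,dt$ by applying the differentials of the flows with $l<i$. It therefore has class $i$. The matrix $P$ of $D\chi$ in the frame thus has blocks $P_{ji}=O(\varepsilon^{j-i})$ for $j>i$, and $P=I$ at $y=0$.

With $\Lambda=\operatorname{diag}(\varepsilon^jI)$, the matrix $\Lambda^{-1}P\Lambda$ is bounded and has determinant near one. Its inverse is bounded, so $(P^{-1})_{k0}=O(\varepsilon^k)$. The columns of this block are the $h_iy^k$. Take $w=y^k$. ∎

### B. Algorithmic Description and Number of Actions

The synthesis combines Propositions 4 and 5.

> **Algorithm 1.**
> 1. Join the state to an arc of $h_1$ through the target by a curve of nearly constant cost that avoids singular states.
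> 2. Approximate the curve by a system trajectory and place waypoints on it.
> 3. Shift the waypoints so that their costs fall in equal steps.
> 4. Join consecutive waypoints by the chains of Proposition 4.
> 5. Follow the arc of $h_1$ to the target.

**Theorem 2.** Under the assumptions of this section, there is $\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0]$ and $\eta>0$, there are $c,C,\varepsilon_0>0$ such that, whenever $0<\varepsilon=|x|<\varepsilon_0$:

(a) If $|hV(x)|\ge\eta\varepsilon$, then $x$ is joined to $0$ by a descending $\delta$-chain of at most $C\varepsilon^{-k}$ actions. All of them satisfy (3) with $\sigma=c\varepsilon^k$.

(b) Suppose the $D_j$ have constant ranks near $0$ and $\operatorname{dist}(x,D_{k-1}(0))\ge\eta\varepsilon$. Then every descending $\delta$-chain from $x$ to $0$ whose actions satisfy (3) with some $\sigma\ge0$ has at least
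$$c\,\max\{\varepsilon^{-k},\ \sigma\varepsilon^{-2k}\}$$
actions.

*Proof.* A linear change of coordinates affects only the constants, so assume $D^2V(0)=I$. Then $hV(x)=(h_i(0)\cdot x)_i+O(|x|^2)$.

(a) *Step 1.* Rotate $x$ along a great circle toward its orthogonal projection on $D_0(0)$. Then rotate it within $D_0(0)$ to the direction of $h_1(0)$, which is possible because $m\ge2$. Add a segment of length $O(\varepsilon^2)$ ending at a point $x^*$ on the arc of $h_1$ through $0$.

This curve has length $O(\varepsilon)$. Along it, $V=V(x)+O(\varepsilon^3)$ and $|hV|\ge2\eta'\varepsilon$, where $\eta'>0$ is independent of $\varepsilon$. Take $K_0$ and $\rho$ from Proposition 4 for $\eta'$ and $B=2$.

*Step 2.* Apply Proposition 5 with $s=\theta\varepsilon$, where $\theta$ is a small constant fixed below. The trajectory has length $O(\varepsilon^{1-k})$. Place on it points $q_0=x,\dots,q_N=x^*$ with $d_0(q_{i-1},q_i)\le\rho\varepsilon/3$ and $N=O(\varepsilon^{-k})$.

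*Step 3.* We have $|V(q_i)-V(x)|\le C_1(\theta+\varepsilon)\varepsilon^2$, with $C_1$ independent of $\theta$. Move $q_i$ along the field $Y$ of Proposition 1 to a point $p_i$ with
$$V(p_i)=V(x)-\frac iN\theta\varepsilon^2.$$
For $i=N$, move along $h_1$ instead. This is possible because $h_1V(x^*)$ is of order $\varepsilon$.

Each move has length at most $C_2(\theta+\varepsilon)\varepsilon$, with $C_2$ independent of $\theta$. Fix $\theta$ so small that, for small $\varepsilon$, these lengths are at most $\rho\varepsilon/3$, and $|p_i|\le2\varepsilon$ and $|hV(p_i)|\ge\eta'\varepsilon$. Note that $p_0=x$.

*Steps 4 and 5.* Since $d_0(p_{i-1},p_i)\le\rho\varepsilon$, Proposition 4 joins $p_{i-1}$ to $p_i$ by at most $K_0$ actions. Each of them lowers $V$ by at least $\theta\varepsilon^2/(NK_0)$. One more action leads from $p_N$ to $0$ and lowers $V$ by an amount of order $\varepsilon^2$.

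All the actions have size $O(\varepsilon)$, so $|h_aV|=O(\varepsilon^2)$ at their initial states. This gives (3) with $\sigma=c\varepsilon^k$.

(b) Choose $\alpha>0$ and a neighborhood of $0$ on which $h_a^2V\ge\alpha|a|^2$. Choose $\delta_0$ so that actions of size less than $\delta_0$ that start near $0$ remain in this neighborhood. The cost is then convex along each action of the chain. The whole trajectory stays in $\{V\le V(x)\}$, and hence within $O(\varepsilon)$ of $0$.

If the action $a$ descends at $y$, Taylor's formula gives
$$|h_aV(y)|\ge\tfrac\alpha2|a|^2.\tag{4}$$
The left side is $O(\varepsilon|a|)$, so $|a|=O(\varepsilon)$. The function $w$ of Proposition 6 must change by at least a constant times $\varepsilon$. Therefore
$$\sum_i|a_i|\ge c\,\varepsilon^{1-k},\tag{5}$$
which gives the first bound.

If $\sigma>0$, summing (3) and using (4) gives $\sum_i|a_i|^2\le C\varepsilon^2/\sigma$. The second bound follows from (5) and the Cauchy–Schwarz inequality. ∎

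For small $\eta$, the two conditions on $x$ exclude only narrow cones around two proper subspaces. Outside them, and for a flag of constant ranks, the optimal count has order $\varepsilon^{-k}$. The largest Armijo parameter compatible with that order is of order $\varepsilon^k$.

### C. Comparison to Alternative Approaches

The closest general result is that of Motta and Rampazzo [4]. For a bracket-generating system, they lower the distance to the target by whole bracket maneuvers, which take four actions for a first-order bracket and ten for a second-order one. This gives asymptotic controllability from every state, with no condition on the intermediate values. Theorem 1 requires a decrease after every action, reaches the target exactly, and identifies the states from which this is possible.

Motion along admissible curves inside a hypersurface has also been studied. Barilari, Boscain and Cannarsa [17] show that such curves connect any sphere with isolated characteristic points in a tight coorientable contact three-manifold. With two inputs, these curves follow a line field away from singular states. Proposition 2 shows that chords locally reach all $n-1$ dimensions of the level set near every state outside $Z$.

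Approximating an inadmissible curve, as in Step 2, is a classical planning method whose complexity is studied in [18]. In the present problem the trajectory is confined by a Euclidean sublevel set, and the exponent is the length of the derived flag. This can be smaller than the number of nested brackets needed for controllability.

For example, take the free nilpotent Lie algebra $\mathfrak g_1\oplus\dots\oplus\mathfrak g_5$ on two generators, and divide it by a complement of $[\mathfrak g_2,\mathfrak g_3]$ in $\mathfrak g_5$. The resulting left-invariant system needs four nested brackets with the control vectors, while $k=3$.

## IV. Examples

### A. Differential Drive

After a constant linear change of inputs, the differential drive of [8] is
$$\dot x_1=u_1\cos\vartheta,\qquad\dot x_2=u_1\sin\vartheta,\qquad\dot\vartheta=u_2$$
on $\mathbb R^3$. Let $V=q(x_1^2+x_2^2)+q_\vartheta\vartheta^2$ with $q,q_\vartheta>0$. The singular set is the line $x_1=\vartheta=0$. By case 2 of Proposition 3, no state is ruled, so Theorem 1 applies.

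From $(0,x_2,0)$, an action $a$ displaces the vehicle in the direction of angle $a_2/2$ by the signed distance $b=a_1\sin(a_2/2)/(a_2/2)$. The cost changes by
$$q\big(b+x_2\sin\tfrac{a_2}2\big)^2+q_\vartheta a_2^2-qx_2^2\sin^2\tfrac{a_2}2.$$
This is nonnegative for every action if $qx_2^2\le4q_\vartheta$. Otherwise it is negative for some arbitrarily small actions. For every $\delta$, the target is therefore reached by a descending $\delta$-chain from all other states except those of the segment
$$x_1=\vartheta=0,\qquad0<|x_2|\le2\sqrt{q_\vartheta/q}.$$
These states are exceptions to Theorem 1 of [8].

The weights $q:q_\vartheta=10:1000$ used there give a half-length of $20$. If positions are in millimeters, the segment lies inside the $51.6$ mm success radius of the reported simulations. For this system $k=1$, so the optimal count has order $\varepsilon^{-1}$.

### B. Chained Systems

The chained form
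$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_j=x_{j-1}u_1\quad(3\le j\le n)$$
is a standard model in nonholonomic motion planning [1]. For $n\ge4$ it is not controllable with first-order brackets. Every nonzero constant input makes $x_1$ or $x_2$ unbounded, so Theorem 1 holds for every target and almost every $Q\succ0$.

The derived flag is $D_j=\operatorname{span}(h_1,\partial_2,\dots,\partial_{j+2})$. For every $Q\succ0$, the optimal count in typical directions therefore has order $\varepsilon^{-(n-2)}$.

### C. A System That Requires Overshooting

On a small ball in $\mathbb R^4$ with coordinates $x=(x_1,x_2,z,w)$, let $V=|x|^2$ and
$$h_1=\partial_1-x_2\partial_z+\frac{2x_1(x_1-x_2z)}{1-2x_1w}\,\partial_w,\qquad h_2=\partial_2+x_1\partial_z+\frac{2x_1(x_2+x_1z)}{1-2x_1w}\,\partial_w.$$
At the origin, $[h_1,h_2]=2\partial_z$ and $[h_2,[h_1,h_2]]=2\partial_w$. The derived flag has ranks $2,3,4$, and both theorems apply with $k=2$.

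Direct substitution gives $h_iw=x_1h_iV$. Every trajectory therefore satisfies
$$\dot w=x_1\dot V.\tag{6}$$
Suppose a trajectory starts at distance $\varepsilon$ and converges to $0$ with $V$ nonincreasing. Then (6) forces $|w(0)|\le\varepsilon^3$. From all other states, no controller converges if its actions stop at or before the first minimum of their line search.

The same identity restricts the Armijo parameter. Along a short descending action $a$ from $y$, the cost is convex, so its total variation is at most $2|h_aV(y)|$. Under (3), the total variation along any finite or infinite sequence of such actions is at most $2\varepsilon^2/\sigma$. By (6), convergence to $0$ requires
$$\sigma\,|w(0)|\le2\varepsilon^3.$$
Now let $|w(0)|\ge\eta\varepsilon$ and $|hV(x)|\ge\eta\varepsilon$, with $\varepsilon$ small. If $\sigma\le c\varepsilon^2$, Theorem 2 reaches the target in $O(\varepsilon^{-2})$ actions. If $\sigma>2\varepsilon^2/\eta$, no sequence of short descending actions satisfying (3) converges to it.

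## V. Conclusion

For driftless bracket-generating systems and generic quadratic costs, requiring every action to lower the cost excludes only the initial states that have no first move. The mechanism is that short chords of a level set detect Lie brackets of all orders. Near a nondegenerate target with a derived flag of constant ranks, the length of that flag fixes the optimal number of actions in typical directions.

The results concern the best choice of actions. They do not assert that the closed-form inputs of [8] make that choice, and the constants of Proposition 4 come from a compactness argument. Explicit selection rules and systems with drift remain open. By Section IV-C, any rule that converges in this generality must sometimes overshoot its line search and cannot keep a fixed Armijo parameter.
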